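\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\T}{\mathrm T}
\newcommand{\Pw}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}

\begin{document}
\title{Braess' Paradoxes in Coupled Power and Transportation Systems:
A Short Proof by Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mou and Qin gave necessary and sufficient conditions for four types of
Braess' paradox in a road network coupled to a power grid by electric
vehicle charging. We give a short, self-contained proof under their
standing assumptions: increasing affine road costs, strictly convex
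quadratic generation costs at all buses, and infinitesimal expansions that
preserve the binding constraints. Their main theorem concerns fully
congested radial grids whose active routes share no links or buses. It
follows from taking one weighted sum of the equilibrium equations for each
social cost. Two of its printed formulas need correction, as a four-bus
example shows, and we prove the corrected statement. The same reciprocity
argument gives an exact criterion, in terms of a linear system, for any
grid topology and congestion pattern. The conditions for uncongested grids
and for partly congested radial grids follow by substitution.
\end{abstract}

\section{Introduction}
Electric vehicles tie the road network to the power grid. Drivers choose
routes partly by the price of charging, and that price depends on where
they charge. A wider road or a stronger power line therefore shifts the
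equilibrium of both systems, and it can leave either one worse off. This
extends the paradox of Braess~\cite{braess}.

Mou and Qin~\cite{mq} determined when such a Braess' paradox (BP) occurs.
Their main result \cite[Theorem~2]{mq} gives four explicit inequalities,
one for each choice of the expanded system and the harmed system. Their
proof \cite[Appendix~D]{mq} relates prices to congestion by induction on
the grid and reduces the system to an aggregated one. It then inverts a
bordered matrix by a Schur complement, computes the Jacobian of the
equilibrium, and specializes the resulting matrix formulas. Yet only two
scalar costs have to be differentiated. This suggests a question:
\emph{can the conditions be obtained without computing how the equilibrium
responds to each expansion?}

\subsection{Contributions and Paper Organization}
They can. All results below use the standing assumptions of~\cite{mq},
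collected as \textbf{A}0 in Section~\ref{sec:model}: positive cost slopes
and a binding pattern that the perturbation preserves.

\emph{1) A short proof.} For fully congested radial grids whose active
routes share no links or buses, the one-line identity~\eqref{eq:pair}
yields all four conditions (Theorem~\ref{thm:main}). The statement
in~\cite{mq} has a wrong sign in one formula and misplaced indicators in
another. We correct both and add no hypothesis (Remark~\ref{rem:fix}).

\emph{2) General networks.} The identity has a version for arbitrary
grids and overlapping routes, which reduces BP screening to one linear
system for each social cost (Theorem~\ref{thm:general}). Because it holds
for finite differences, it also proves that the derivatives exist.

\emph{3) The remaining conditions.} For radial or uncongested grids we
write down a solution of that system (Theorem~\ref{thm:radial}). This
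recovers the uncongested case of~\cite{mq}. When route bundles share no
links, it also turns their theorem of the alternative into the rule for
the sign of a product (Corollary~\ref{cor:alt}).

Section~\ref{sec:model} recalls the model, Section~\ref{sec:ns} contains
the proofs, and Section~\ref{sec:num} works through an example. The proof
of the main theorem is complete within Section~\ref{sec:main}. We do not
revisit the pricing policies of~\cite{mq}.

\subsection{Related Literature}
\subsubsection{Classical Braess' Paradox}
Steinberg and Zangwill~\cite{sz} and Dafermos and Nagurney~\cite{dn} gave
criteria for BP in general road networks. For affine costs such criteria
have an electrical form. Lu and Miller~\cite{lm}, for instance, detect
harmful chords of a rectangular road grid by the sign of a voltage drop.
The factor $\kappa_\ell$ in Corollary~\ref{cor:alt} is a criterion of this
known kind.

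\subsubsection{Coupled Systems}
Equilibria of drivers who pay locational marginal prices were studied
in~\cite{he,alizadeh}. The model used here, the BP types, the quantities
$\psi$ and $\varsigma$, and the notions of subnetwork and route bundle all
come from~\cite{mq}. So does our starting point, the linear equilibrium
equations of a fixed binding pattern.

\subsubsection{Sensitivity and Reciprocity}
Sensitivity analysis of traffic equilibria usually computes derivatives of
the flows~\cite{tf,patriksson}. We use instead the adjoint network method
of Director and Rohrer~\cite{dr}, which rests on Tellegen's
theorem~\cite{tellegen}. Manik, Witthaut and Timme~\cite{mwt} used
reciprocity to locate all Braessian edges of a supply network at once. For
road networks alone, an adjoint sensitivity formula appears
in~\cite{adjoint}, and Tian, Sun and Guo~\cite{tsg} approximate capacity
gradients with one auxiliary traffic assignment. The method is thus not
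new. Our contribution is to apply it to the coupled system, where it
replaces the derivation in~\cite{mq}.

\section{Model}\label{sec:model}
\noindent\textbf{Notation:} Vectors and matrices are bold, and
$\mathbb I\{\cdot\}$ is an indicator. A vector is \emph{constant} if it is
a multiple of the all-ones vector $\one$.

\subsection{Coupled System Model}
A unit mass of drivers splits over finitely many routes, with route flows
$\bm x\ge\bm 0$ and $\one^\top\bm x=1$. The link flows are
$\bm y=\bA\bm x$, where $\bA$ is the $0$--$1$ link-route incidence matrix.
Link $\ell$ costs $\alpha_\ell y_\ell+\beta_\ell$, and we put
$\bW\triangleq\mathrm{diag}(\bm\alpha)$. A driver on route $r$ buys energy
$\rho>0$ at bus $i_r$. The charging load is therefore $\bD\bm x$, where
$D_{ir}\triangleq\rho\,\mathbb I\{i=i_r\}$.

The grid is connected. An injection $\bm p$ with $\one^\top\bm p=0$
produces line flows that are linear in $\bm p$ and whose net outflow at
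bus $i$ is $p_i$. Each row $e$ of the shift factor matrix $\bH$ gives the
flow on one line in one direction $i\to i'$, and has a limit
$\bar f_e>0$. A line is \emph{congested} if one of its limits binds. Given
$\bm x$ and a fixed base load $\bm d_0$, possibly zero, economic dispatch
solves
\begin{equation}\label{eq:ed}
\begin{aligned}
\min_{\bm g,\bm p}\quad&\tfrac12\bm g^\top\bQ\bm g+\bm\mu^\top\bm g\\
\text{s.t.}\quad&\bm p=\bm g-\bm d_0-\bD\bm x,\quad
\one^\top\bm p=0,\quad \bH\bm p\le\bar{\bm f},
\end{aligned}
\end{equation}
where $\bQ=\mathrm{diag}(Q_i)$. By the optimality conditions, the
locational marginal prices satisfy
\begin{equation}\label{eq:lmp}
\bm\lambda=\bQ\bm g+\bm\mu,\qquad
\bm\lambda+\bH^\top\bm\eta\ \text{ is constant},
\end{equation}
for some $\bm\eta\ge\bm0$ that vanishes on the slack limits.

\subsection{Generalized User Equilibrium and Braess' Paradoxes}
A route is \emph{active} if its flow is positive. The pair
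$(\bm x,\bm\lambda)$ is a \emph{generalized user equilibrium} (GUE) if
$\bm\lambda$ comes from~\eqref{eq:ed} and every active route attains the
smallest entry of the cost vector
\begin{equation}\label{eq:cost}
\bm c=\bA^\top(\bW\bm y+\bm\beta)+\bD^\top\bm\lambda .
\end{equation}
The transportation and power social costs at a GUE are
\[
\Phi_\T\triangleq\bm y^\top(\bW\bm y+\bm\beta),\qquad
\Phi_\Pw\triangleq\tfrac12\bm g^\top\bQ\bm g+\bm\mu^\top\bm g .
\]

\begin{definition}[BP Types~\cite{mq}]
Let $s\in\{\T,\Pw\}$. Type T-$s$ BP occurs at link $\ell$ if
$\partial\Phi_s/\partial\alpha_\ell<0$. Type P-$s$ BP occurs at limit $e$
if $\partial\Phi_s/\partial\bar f_e>0$.
\end{definition}

Throughout, we fix a GUE and make the standing assumptions of
\cite[Section~IV]{mq}.
\begin{enumerate}
\item[\textbf{A}0] All $\alpha_\ell$ and $Q_i$ are positive. After any
sufficiently small change of the capacity being perturbed, there is a GUE
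with the same active routes and the same binding limits.
\end{enumerate}
Route flows need not be unique, but the social costs are.\footnote{Let
$\Delta$ denote the difference of two GUEs with the same parameters. Route
choice gives $\Delta\bm c^\top\Delta\bm x\le0$, and optimality of the two
dispatches gives $\Delta\bm\lambda^\top\Delta\bm p\le0$. The sum of the
left sides is
$\Delta\bm y^\top\bW\Delta\bm y+\Delta\bm g^\top\bQ\Delta\bm g$, so
$\Delta\bm y=\bm0$ and $\Delta\bm g=\bm0$.}
From now on we delete the inactive routes and the slack rows of $\bH$ and
$\bar{\bm f}$. The remaining routes are numbered $1,\dots,R$.

\section{Necessary and Sufficient Conditions}\label{sec:ns}
\subsection{Fully Congested Radial Power Network Case}\label{sec:main}
The main theorem of~\cite{mq} has two further hypotheses.
\begin{enumerate}
\item[\textbf{A}1] The grid is a tree and every line is congested.
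\item[\textbf{A}2] Distinct active routes have no link or bus in common.
\end{enumerate}
Number the buses so that route $r$ charges at bus $r$. Let $\hat\alpha_r$
and $\hat\beta_r$ be the sums of $\alpha_\ell$ and $\beta_\ell$ along
route $r$, and put
\[
\omega_r\triangleq\frac1{\hat\alpha_r+\rho^2Q_r},\quad
\tilde\omega_r\triangleq\frac{\omega_r}{\sum_{r'}\omega_{r'}},\quad
m_r\triangleq2\hat\alpha_rx_r+\hat\beta_r .
\]
For numbers $w_1,\dots,w_R$, define the weighted deviations
\begin{equation}\label{eq:circ}
w_r^\circ\triangleq\omega_r(w_r-\bar w),\qquad
\bar w\triangleq\textstyle\sum_r\tilde\omega_rw_r .
\end{equation}
They sum to zero. Put $\psi_r\triangleq m_r^\circ$ and
$\varphi_r\triangleq\lambda_r^\circ$ for $r\le R$, and
$\psi_i=\varphi_i=0$ for buses $i>R$. Finally, let
$\varsigma_i\triangleq\lambda_i-\rho^2Q_i\varphi_i$ at every bus.

\begin{theorem}[Theorem~2 of~\cite{mq}, Corrected]\label{thm:main}
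Assume \textbf{A}0--\textbf{A}2.
\begin{enumerate}
\item[(a)] If $R=1$, no BP occurs.
\item[(b)] If $R\ge2$, then at a link of route $r$,
\begin{enumerate}
\item[(b1)] type T-T BP occurs if and only if $x_r<\psi_r$;
\item[(b2)] type T-P BP occurs if and only if
$\sum_{r'}\tilde\omega_{r'}(\lambda_r-\lambda_{r'})>0$;
\end{enumerate}
and at a line with power flow $i\to i'$,
\begin{enumerate}
\item[(b3)] type P-T BP occurs if and only if
$Q_i\psi_i<Q_{i'}\psi_{i'}$;
\item[(b4)] type P-P BP occurs if and only if
$\varsigma_i>\varsigma_{i'}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By \textbf{A}1, $p_i$ is the total capacity of the lines leaving bus $i$
minus that of the lines entering it. By \textbf{A}2, \eqref{eq:lmp}
and~\eqref{eq:cost}, the common cost $\nu$ of the active routes satisfies
\[
x_r/\omega_r+\hat\beta_r+\rho\bigl(Q_r(p_r+d_{0,r})+\mu_r\bigr)=\nu .
\]
These equations persist under the perturbation by \textbf{A}0. Together
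with $\sum_rx_r=1$, they determine $\nu$ and $\bm x$ as smooth functions
of it. Hence
\[
\dd x_r/\omega_r=\dd\nu-\varepsilon_r,\qquad
\varepsilon_r\triangleq x_r\,\dd\hat\alpha_r+\rho Q_r\,\dd p_r .
\]
Multiply by $w_r^\circ$ and sum over $r$. Since $\sum_r\dd x_r=0$ and
$\sum_rw_r^\circ=0$, both $\bar w$ and $\dd\nu$ drop out, leaving
\begin{equation}\label{eq:pair}
\sum_rw_r\,\dd x_r=-\sum_rw_r^\circ\,\varepsilon_r .
\end{equation}
Now $\dd\Phi_\T=\sum_r(x_r^2\,\dd\hat\alpha_r+m_r\,\dd x_r)$ and
$\dd\Phi_\Pw=\bm\lambda^\top\dd\bm g
=\sum_i\lambda_i\,\dd p_i+\rho\sum_r\lambda_r\,\dd x_r$.
Taking $w=m$ and then $w=\lambda$ in~\eqref{eq:pair} gives
\begin{align}
\dd\Phi_\T&=\sum_rx_r(x_r-\psi_r)\,\dd\hat\alpha_r
-\rho\sum_iQ_i\psi_i\,\dd p_i,\label{eq:dT}\\
\dd\Phi_\Pw&=-\rho\sum_rx_r\varphi_r\,\dd\hat\alpha_r
+\sum_i\varsigma_i\,\dd p_i.\label{eq:dP}
\end{align}
Perturbing a link $\ell$ of route $r$ means
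$\dd\hat\alpha_r=\dd\alpha_\ell$. Perturbing the limit $e$ of the flow
$i\to i'$ means $\dd p_i=-\dd p_{i'}=\dd\bar f_e$. In each case the other
differentials on the right vanish. Since $x_r,\omega_r>0$, reading off the
signs gives (b1)--(b4). Unused links and slack limits have no effect.

If $R=1$, then $\psi=\varphi=0$, so the only possible BP is of type P-P,
and it requires $\lambda_i>\lambda_{i'}$. But moving a little generation
from $i$ to $i'$ relieves that line and alters no other. This move is
feasible in~\eqref{eq:ed}, so optimality forces
$\lambda_i\le\lambda_{i'}$. This proves~(a).
\end{proof}

By addition, (a) also excludes BP for the combined cost
$\Phi_\T+\Phi_\Pw$. Identity~\eqref{eq:pair} is a reciprocity law. The
vector $\bm w^\circ$ is the traffic shift that route subsidies $\bm w$
would cause, and this single shift measures the effect of every
disturbance on $\sum_rw_rx_r$. This explains why the same $\psi$ governs
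both (b1) and (b3).

\begin{remark}[The two corrections]\label{rem:fix}
The definition of $\psi_r$ in \cite[Theorem~2]{mq} has the summand
$2\hat\alpha_rx_r+\hat\beta_r-2\hat\alpha_{r'}x_{r'}+\hat\beta_{r'}$. Its
last sign must be a minus. Also, condition (b4) there replaces
$\varsigma_i$ by $0$ at a bus with no active route, whereas the correct
value is $\lambda_i$. This second change matters only when exactly one end
of the line has an active route. Section~\ref{sec:num} shows that the
statement is false without either correction.
\end{remark}

\subsection{General Networks}\label{sec:general}
We now drop \textbf{A}1 and \textbf{A}2. A \emph{shift} is a change
$(\bm\xi,\bm h)$ of route flows and generation with
$\one^\top\bm\xi=\one^\top\bm h=0$. It is a \emph{circulation} if it
leaves the flows on congested lines unchanged, that is, if
$\bH(\bm h-\bD\bm\xi)=\bm0$. Link and bus prices $(\bm\tau,\bm\sigma)$ are
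\emph{level}, with \emph{multiplier} $\bm\zeta$, if
\[
\bA^\top\bm\tau+\bD^\top\bm\sigma\quad\text{and}\quad
\bm\sigma+\bH^\top\bm\zeta\quad\text{are both constant.}
\]
By \eqref{eq:lmp} and~\eqref{eq:cost}, the GUE prices
$(\bW\bm y+\bm\beta,\bm\lambda)$ are level. Since
$\bD^\top\one=\rho\one$, any level prices and any shift satisfy
Tellegen's identity
\begin{equation}\label{eq:tel}
\bm\tau^\top\bA\bm\xi+\bm\sigma^\top\bm h
=\bm\sigma^\top(\bm h-\bD\bm\xi)
=-\bm\zeta^\top\bH(\bm h-\bD\bm\xi).
\end{equation}

\begin{theorem}[BP Conditions, General Networks]\label{thm:general}
Assume \textbf{A}0. Let $(\bm a,\bm b)$ be the gradient of $\Phi_s$ in
$(\bm y,\bm g)$, namely $(2\bW\bm y+\bm\beta,\bm0)$ for $s=\T$ and
$(\bm0,\bm\lambda)$ for $s=\Pw$. There is a circulation $(\bm\xi,\bm h)$
for which
\begin{equation}\label{eq:adj}
(\bm\tau,\bm\sigma)\triangleq(\bm a-\bW\bA\bm\xi,\ \bm b-\bQ\bm h)
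\end{equation}
is level. Take any such circulation and any multiplier $\bm\zeta$, and put
$\zeta_e=0$ for slack limits. The derivative of $\Phi_s$ in the perturbed
capacity exists and is given by
\begin{equation}\label{eq:gen}
\frac{\partial\Phi_s}{\partial\alpha_\ell}
=\mathbb I\{s=\T\}\,y_\ell^2-y_\ell(\bA\bm\xi)_\ell,\qquad
\frac{\partial\Phi_s}{\partial\bar f_e}=-\zeta_e .
\end{equation}
\end{theorem}

\begin{proof}
Let $(\bm a,\bm b)$ be arbitrary for now. Over all circulations, minimize
\[
\tfrac12(\bA\bm\xi)^\top\bW\bA\bm\xi+\tfrac12\bm h^\top\bQ\bm h
-\bm a^\top\bA\bm\xi-\bm b^\top\bm h .
\]
This is a positive definite quadratic in $(\bA\bm\xi,\bm h)$, so a
minimizer exists. Its Lagrange conditions say that
$\bm\sigma+\bH^\top\bm\zeta$ and
$\bA^\top\bm\tau-\bD^\top\bH^\top\bm\zeta$ are constant for some
$\bm\zeta$. Hence \eqref{eq:adj} is level.

Mark the perturbed GUE by a prime and write $\Delta$ for increments. By
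\textbf{A}0, $(\Delta\bm x,\Delta\bm g)$ is a shift with
$\bH(\Delta\bm g-\bD\Delta\bm x)=\Delta\bar{\bm f}$, and the price
increment $(\bW\Delta\bm y+\Delta\bW\bm y',\,\bQ\Delta\bm g)$ is level.
Apply~\eqref{eq:tel} to each of them:
\begin{align*}
(\bm a-\bW\bA\bm\xi)^\top\Delta\bm y+(\bm b-\bQ\bm h)^\top\Delta\bm g
&=-\bm\zeta^\top\Delta\bar{\bm f},\\
(\bW\Delta\bm y+\Delta\bW\bm y')^\top\bA\bm\xi+(\bQ\Delta\bm g)^\top\bm h
&=0 .
\end{align*}
Adding the two lines gives the general form of~\eqref{eq:pair}:
\begin{equation}\label{eq:rec}
\bm a^\top\Delta\bm y+\bm b^\top\Delta\bm g
=-(\bA\bm\xi)^\top\Delta\bW\bm y'-\bm\zeta^\top\Delta\bar{\bm f}.
\end{equation}
Let $t$ be the size of the perturbation. Since $0\le y_\ell'\le1$, taking
coordinate vectors for $(\bm a,\bm b)$ shows that $\Delta\bm y$ and
$\Delta\bm g$ are $O(t)$. With the gradient of $\Phi_s$ as
$(\bm a,\bm b)$, we then have
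\[
\Delta\Phi_s=\mathbb I\{s=\T\}\,\bm y^\top\Delta\bW\bm y
+\bm a^\top\Delta\bm y+\bm b^\top\Delta\bm g+O(t^2),
\]
and \eqref{eq:rec} yields~\eqref{eq:gen}.
\end{proof}

The requirements on $(\bm\xi,\bm h,\bm\zeta)$ are linear equations that do
not depend on which capacity is perturbed. One solution for each social
cost therefore decides BP at every link and line for which \textbf{A}0
holds, even on a meshed grid.

\subsection{Uncongested and Partly Congested Radial Networks}
Suppose that the grid is a tree, or that no line is congested. Removing
the congested lines splits the grid into \emph{subnetworks}. The active
routes that charge in subnetwork $k$ form \emph{bundle} $k$, with total
flow $\hat x_k$. Number the subnetworks so that the nonempty bundles are
$1,\dots,K$, and put $\hat Q_k\triangleq(\sum_{i\in k}1/Q_i)^{-1}$.

We need two facts about the grid.
\begin{enumerate}
\item[\textbf{F}1] An injection $\bm q$ that sums to zero on each
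subnetwork has $\bH\bm q=\bm0$, because each congested line cuts the tree
into two unions of subnetworks. By~\eqref{eq:lmp},
$\bm\lambda^\top\bm q=0$ for all such $\bm q$, so $\bm\lambda$ has a
single value $\hat\lambda_k$ on subnetwork $k$.
\item[\textbf{F}2] Suppose $\bm\sigma$ has a single value on each
subnetwork, and put $\zeta_e=\sigma_{i'}-\sigma_i$ for each binding limit
$e:i\to i'$. Flow conservation gives
$\bm\sigma^\top\bm q=-\bm\zeta^\top\bH\bm q$ whenever $\one^\top\bm q=0$,
so $\bm\sigma+\bH^\top\bm\zeta$ is constant.
\end{enumerate}

Next we describe the aggregated travel costs of~\cite{mq}. For $k\le K$,
consider the signed route flows $\bm u$ with total $1$ on bundle $k$ and
total $0$ on each other bundle. Let $\bm u^k$ minimize
$(\bA\bm u)^\top\bW\bA\bm u$ among them, and put
\[
\bm j^k\triangleq\bA\bm u^k,\quad
\hat\alpha_{kk'}\triangleq(\bm j^k)^\top\bW\bm j^{k'},\quad
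\hat\beta_k\triangleq\bm\beta^\top\bm j^k .
\]
By stationarity, $\bA^\top\bW\bm j^{k}$ has a single value on each bundle
$k'$. Pairing with $\bm u^{k'}$ identifies that value:
\begin{equation}\label{eq:ohm}
(\bA^\top\bW\bm j^{k})_r=\hat\alpha_{kk'}
\quad\text{for $r$ in bundle $k'$}.
\end{equation}
The routes of bundle $k$ pay the same charging price, so they have a
common travel cost. By~\eqref{eq:ohm}, it is
\begin{equation}\label{eq:agg}
(\bm u^k)^\top\bA^\top(\bW\bA\bm x+\bm\beta)
=(\hat{\bm\alpha}\hat{\bm x}+\hat{\bm\beta})_k .
\end{equation}

Since $\hat{\bm\alpha}$ is a Gram matrix,
$\bm\Gamma\triangleq\hat{\bm\alpha}
+\rho^2\mathrm{diag}(\hat Q_1,\dots,\hat Q_K)$ is positive definite. For
$\bm w\in\mathbb R^K$, let $\bm w^\circ$ be the unique vector with zero
sum for which $\bm w-\bm\Gamma\bm w^\circ$ is constant. When $\bm\Gamma$
is diagonal, this is~\eqref{eq:circ} with $\omega_k=1/\Gamma_{kk}$. As
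before, put
$\bm\psi\triangleq(2\hat{\bm\alpha}\hat{\bm x}+\hat{\bm\beta})^\circ$ and
$\bm\varphi\triangleq(\hat\lambda_1,\dots,\hat\lambda_K)^\circ$, extend
both by zero to $k>K$, and put
$\varsigma_k\triangleq\hat\lambda_k-\rho^2\hat Q_k\varphi_k$. Also write
\[
\theta_k^\T\triangleq\hat x_k-\psi_k,\qquad
\theta_k^\Pw\triangleq-\rho\varphi_k .
\]

\begin{theorem}[BP Conditions, Radial or Uncongested Grid]
\label{thm:radial}
Assume \textbf{A}0, and let the grid be radial or uncongested. For a link
$\ell$, and for a binding limit $e$ leading from subnetwork $k$ to
subnetwork $k'$,
\begin{gather*}
\frac{\partial\Phi_s}{\partial\alpha_\ell}
=y_\ell\sum_{n=1}^Kj^n_\ell\,\theta^s_n\qquad(s\in\{\T,\Pw\}),\\
\frac{\partial\Phi_\T}{\partial\bar f_e}
=\rho(\hat Q_{k'}\psi_{k'}-\hat Q_k\psi_k),\qquad
\frac{\partial\Phi_\Pw}{\partial\bar f_e}=\varsigma_k-\varsigma_{k'} .
\end{gather*}
\end{theorem}

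\begin{proof}
For a bus $i$ in subnetwork $k$, take
\begin{align*}
s=\T:&\quad\bm\xi=\bm x-\textstyle\sum_n\theta_n^\T\bm u^n,
&h_i&=\rho\hat Q_k\psi_k/Q_i;\\
s=\Pw:&\quad\bm\xi=-\textstyle\sum_n\theta_n^\Pw\bm u^n,
&h_i&=\rho^2\hat Q_k\varphi_k/Q_i .
\end{align*}
The total of $\bm\xi$ on bundle $k$ is $\psi_k$ or $\rho\varphi_k$,
respectively, and these totals sum to zero. The total of $\bm h$ on
subnetwork $k$ is $\rho$ times as large. By \textbf{F}1, both pairs are
circulations.

In~\eqref{eq:adj}, $\bm\sigma$ equals $-\rho\hat Q_k\psi_k$ or
$\varsigma_k$ on subnetwork $k$, so \textbf{F}2 supplies $\bm\zeta$. By
\eqref{eq:ohm} and~\eqref{eq:agg}, the value of
$\bA^\top\bm\tau+\bD^\top\bm\sigma$ on bundle $k$ is
\[
(2\hat{\bm\alpha}\hat{\bm x}+\hat{\bm\beta}-\bm\Gamma\bm\psi)_k
\quad\text{or}\quad
\rho\bigl(\hat\lambda_k-(\bm\Gamma\bm\varphi)_k\bigr).
\]
Neither depends on $k$. So the prices are level, and \eqref{eq:gen} gives
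the result.
\end{proof}

The factors $\theta^s_k$ describe the \emph{aggregated system}
of~\cite{mq}. Its routes are the bundles, with costs~\eqref{eq:agg}, and
its buses are the subnetworks, with prices $\hat\lambda_k$ of slope
$\hat Q_k$. Vary its travel coefficients and put
$\bm\delta=(\dd\hat{\bm\alpha})\hat{\bm x}+\dd\hat{\bm\beta}$. Then
$\bm\Gamma\,\dd\hat{\bm x}+\bm\delta$ is constant. Pairing with
$\bm w^\circ$ gives
$\bm w^\top\dd\hat{\bm x}=-(\bm w^\circ)^\top\bm\delta$, and so
$\dd\Phi_s=\sum_k\theta_k^s\delta_k$, as in
\eqref{eq:dT} and~\eqref{eq:dP}. Thus
\[
\partial\Phi_s/\partial\hat\beta_k=\theta_k^s,\qquad
\partial\Phi_s/\partial\hat\alpha_{kk'}=\hat x_{k'}\theta_k^s .
\]
Type T-$s$ \emph{aggregated BP} at bundle $k$ means that one of these
derivatives is negative. It occurs exactly when $\theta^s_k<0$.

\begin{corollary}[The Alternative and the Uncongested Case~\cite{mq}]
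\label{cor:alt}
Assume \textbf{A}0.
\begin{enumerate}
\item[(a)] Suppose the grid is radial and distinct bundles share no links.
Let $\ell$ be a link of bundle $k$. Type T-$s$ BP occurs at $\ell$ if and
only if one of the following occurs and the other strictly fails, meaning
that its derivative is positive:
\begin{enumerate}
\item[(a1)] type T-$s$ aggregated BP at bundle $k$;
\item[(a2)] classical BP at $\ell$ in the road network formed by bundle
$k$ alone, with demand $\hat x_k$.
\end{enumerate}
\item[(b)] Suppose the grid is uncongested, with any topology. Then types
T-P, P-T and P-P do not occur. Type T-T occurs at $\ell$ if and only if
classical BP occurs at $\ell$ in the network of active routes with unit
demand.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases distinct bundles share no links, so by minimality $\bm j^k$
is supported on the links of bundle $k$, and we may take $\bm u^k$
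supported on its routes. Theorem~\ref{thm:radial} becomes
\begin{equation}\label{eq:prod}
\partial\Phi_s/\partial\alpha_\ell=\kappa_\ell\,\theta_k^s,\qquad
\kappa_\ell\triangleq y_\ell\,j^k_\ell .
\end{equation}
We claim that $\kappa_\ell$ is the derivative of the equilibrium travel
cost in the isolated bundle. Minimize
$\frac12\bm z^\top\bW\bm z+\bm\beta^\top\bm z$ over the link flows $\bm z$
induced by signed route flows of total $\hat x_k$ on the bundle.
Stationarity says that all its routes cost the same. The minimizer $\bm z$
is unique, is continuous in $\bm\alpha$, and initially agrees with $\bm y$
on the bundle. After a small perturbation it is therefore still induced by
positive route flows, and so it is still the equilibrium. The common cost
changes by
\[
(\bm j^k)^\top(\bW\Delta\bm z+\Delta\bW\bm z')
=j^k_\ell z'_\ell\,\Delta\alpha_\ell,
\]
where the first term vanishes by~\eqref{eq:ohm} because demand is fixed.
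This proves the claim.

Part (a) now says that the product~\eqref{eq:prod} is negative exactly
when its factors have opposite signs. In (b), every limit is slack and
$K=1$, so $\theta_1^\T=1$ and $\theta_1^\Pw=0$.
\end{proof}

\section{Numerical Study}\label{sec:num}
One small system exhibits all four BP types and shows that both
corrections in Remark~\ref{rem:fix} are needed. The grid is the path
$4\to1\to2\leftarrow3$, and every line has capacity $1$. Two single-link
routes charge at buses $1$ and $2$. Take $\rho=1$, $\bQ=\mathbf I$,
$\bm\mu=\bm0$, and
\[
\bm\alpha=(1,1),\quad\bm\beta=(4,0),\quad\bm d_0=(1,7,4,0).
\]
Exchanging $\bm\mu$ and $\bm d_0$ gives an equivalent example with no base
load.

With $\bm x=(\frac12,\frac12)$ and all lines full in the indicated
directions, we get $\bm\lambda=\bm g=(\frac32,\frac{11}2,5,1)$. Prices
rise strictly along each line, so the dispatch is optimal, and both routes
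cost $6$. This is therefore a GUE. The strict inequalities persist under
small perturbations, so \textbf{A}0--\textbf{A}2 hold. Equating the two
route costs gives
\[
x_1=\frac{\alpha_2+3+p_2-p_1}{\alpha_1+\alpha_2+2}.
\]
Moreover, $\dd\Phi_\T=\frac14(\dd\alpha_1+\dd\alpha_2)+4\,\dd x_1$ and
$\dd\Phi_\Pw=\bm\lambda^\top\dd\bm p-4\,\dd x_1$. These formulas give the
following derivatives without using Theorem~\ref{thm:main}. Stars mark the
paradoxes.
\begin{center}
\begin{tabular}{cccccc}
\toprule
&$\alpha_1$&$\alpha_2$&$\bar f_{4\to1}$&$\bar f_{1\to2}$&$\bar f_{3\to2}$\\
\midrule
$\Phi_\T$&$-1/4^{\,*}$&$3/4$&$1^{*}$&$-2$&$-1$\\
$\Phi_\Pw$&$1/2$&$-1/2^{\,*}$&$-3/2$&$-2$&$1/2^{\,*}$\\
\bottomrule
\end{tabular}
\end{center}
They agree with \eqref{eq:dT} and~\eqref{eq:dP}, where
$\bm\psi=-\bm\varphi=(1,-1,0,0)$ and
$\bm\varsigma=(\frac52,\frac92,5,1)$.

The formula printed in~\cite{mq} gives $\psi_2=1>x_2$. It thus predicts a
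type T-T BP on route $2$, which does not occur. The printed condition (b4)
for the line $3\to2$ reads $0-\frac92>0$. It thus misses the type P-P BP
that does occur there.

\section{Conclusion}
For positive cost slopes and a stable binding pattern, the BP conditions of
Mou and Qin, once corrected, are consequences of reciprocity. Their main
theorem needs only weighted sums of the equilibrium equations, and the
same pairing applies to meshed grids and overlapping routes. As
in~\cite{mq}, expansions that change the binding pattern are not covered.

\end{document}
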